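# The $n^{-1/2}$ Convergence Rate of Inflation Is Optimal for Unrestricted Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation hierarchy tests, by linear programming, whether a causal structure with latent variables can explain a given distribution. Navascués and Wolfe proved that a distribution passing the $n$th-order test lies within Euclidean distance $O(n^{-1/2})$ of a compatible one, and they extended this guarantee to all causal structures by unpacking. We show that it cannot be improved if the observed alphabets may grow with $n$. In a structure with four observed variables, the test of any given order accepts arbitrarily good approximations of every no-signalling box, once one output is padded with enough independent noise. This yields distributions with $O(n)$ outcomes which pass the $n$th-order test, obey every equality constraint of the structure, and lie at Euclidean distance $\Omega(n^{-1/2})$ from all compatible distributions. Their total variation distance can be brought arbitrarily close to the maximum. In the worst case, the order needed for a fixed small total variation error is therefore linear in the number of outcomes, and exponential in the number of binary variables. We then show that the rate $n^{-1/2}$ is attained, again with growing alphabets, in every structure that imposes a Verma constraint on binary variables.

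## 1 Introduction

The **causal compatibility problem** asks whether an observed distribution can arise from a given directed acyclic graph, some of whose vertices are latent. The **inflation technique** of Wolfe, Spekkens and Fritz [1] relaxes this problem to a linear program over copies of the variables. Navascués and Wolfe [2] arranged these relaxations into a hierarchy and proved it complete. Convergent hierarchies have since been given for several networks at once [3] and for quantum causal structures [4].

The completeness theorem of Ref. [2] is quantitative. At order $n$ the Euclidean error is $O(n^{-1/2})$, regardless of the observed alphabets. There are three reasons to hope for more. First, the proof uses only the pairwise independence of the $n$ diagonal copies, whereas the test demands their full independence. Second, the Euclidean norm is weak on large alphabets: with $K$ outcomes, the bound says nothing about total variation until $n$ is of order $K$. Third, Ref. [2] recommends checking the **nested Markov property** beforehand, which removes every distribution that violates an equality constraint [5]. The convergence lower bound in Ref. [2] concerns the optimization problem, and we know of no earlier lower bound matching $n^{-1/2}$ for compatibility.

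We show that all three hopes fail. The rate $n^{-1/2}$ is attained by nested Markov distributions, and an order proportional to $K$ is necessary before the test gives any useful guarantee in total variation. One of our examples is an ordinary quantum Bell experiment in which one party also prints a random number.

The lower bound extends well beyond this example. It holds in every structure with a **Verma constraint** [6, 7], that is, an equality constraint that does not follow from conditional independence. Navascués and Wolfe suspected that inflation is an inefficient way to impose such constraints. We prove that it misses violations of constant size up to an order linear in the number of possible outcomes.

Several ingredients are borrowed. It is known that the Verma graph contains a Bell experiment [5, Example 3.2], and that correlating a source with a measurement setting can fake a Bell violation [8, 9]. Our parity perturbations of the uniform distribution follow Evans [5]. What is new is a way of hiding such a correlation *exactly* from $n$ runs, while respecting the symmetries of inflation.

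Section 2 fixes the definitions. Section 3 builds the inflations for the four-variable structure, and Section 4 derives the lower bounds. Section 5 treats arbitrary structures with a Verma constraint, and Section 6 concludes. Three lemmas are proved in the appendices.

## 2 Preliminary Definitions

### 2.1 The inflation test and its error

A causal structure $\mathcal G$ has a set $V$ of observed variables with finite alphabets, and independent latent roots $U_1,\dots,U_L$, called **sources**. We write $\mathrm{pa}(v)$ for the observed parents of $v$, and $L_v$ for the indices of its sources.

An observed variable with no parents is an **input**. Every other observed variable is assumed to have a source, a private one being added if necessary. As in Ref. [2], distributions are conditioned on the inputs. To measure distances, we identify a conditional distribution with the joint distribution obtained from uniform inputs. The **total variation distance** is $\|P-P'\|_1$, whose maximum is $2$.

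Unpacking replaces each non-input variable by its response function. In these terms the test of Ref. [2] reads as follows. An **$n$th-order inflation** of $P$ is a random table of functions $f_v^{\bar\imath}$, one for each non-input $v$ and each $\bar\imath\in[n]^{L_v}$, mapping values of $\mathrm{pa}(v)$ to values of $v$. It must satisfy two conditions.

* **Symmetry.** The law of the table is invariant under permuting the $n$ indices of any one source.
* **Diagonal.** Let **run $t$** be the outcome obtained by evaluating the functions $f_v^{t\dots t}$ in topological order. For every choice of inputs to the $n$ runs, the runs are independent, and each is distributed according to $P$ given its inputs.

If such a table exists, $P$ **passes at order $n$**. We study

$$
\epsilon_{\mathcal G}(n)=\sup_P\ \inf_{P'\text{ compatible with }\mathcal G}\|P-P'\|_2 ,
$$

where the supremum runs over all finite alphabets and all $P$ passing at order $n$. For reference, here is the bound of Ref. [2] with an explicit constant.

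**Proposition 1.** *If $P$ passes at order $n$ and is supported on $K$ outcomes, then some compatible $P'$ satisfies $\|P-P'\|_2\le n^{-1/2}$ and $\|P-P'\|_1\le\sqrt{K/n}$.*

*Proof.* A fixed table $f$ defines a compatible distribution $P_f$, in which each source picks a uniform index. Permute the indices of each source of $f$ at random, feed independent uniform inputs to the diagonal runs, and let $\hat P$ be the empirical distribution of these runs. Then $\mathbb E[\hat P\mid f]=P_f$. Unconditionally, $\hat P$ is the empirical distribution of $n$ independent samples from $P$. By Jensen's inequality,

$$
\mathbb E\|P_f-P\|_2^2\le\mathbb E\|\hat P-P\|_2^2\le 1/n .
$$

Since $\mathbb E P_f=P$, almost surely $P_f$ vanishes outside the support of $P$. The Cauchy–Schwarz inequality then gives the second bound. ∎

### 2.2 The nested Markov property

A nonempty set $W\subseteq V$ is **connected** if any two of its members are joined by a chain in $W$ whose consecutive members share a source. Its **sterile** vertices, $\mathrm{st}(W)=W\setminus\mathrm{pa}(W)$, are those with no child in $W$. A **kernel** on $W$ is a conditional distribution of $W$ given $\mathrm{pa}(W)\setminus W$.

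Following Ref. [5, Def. 3.1], a kernel $r$ on $W$ is **nested Markov** if $W=\emptyset$, or if both of the following hold.

* **(N1)** If $W$ is not connected, $r$ is a product of nested Markov kernels on its connected components.
* **(N2)** For each $v\in\mathrm{st}(W)$, summing $r$ over the values of $v$ gives a nested Markov kernel on $W\setminus\{v\}$.

Every compatible distribution is nested Markov, and the two sets of distributions satisfy the same polynomial equalities [5].

We say that $\mathcal G$ **has a Verma constraint** if some strictly positive distribution over binary variables obeys all $d$-separation relations among the observed variables but is not nested Markov.

## 3 Hiding a Bell Violation from Inflation

### 3.1 An example

The **Verma structure** $\mathcal V$ is

$$
X\to A\to B\to C,\qquad A\leftarrow U_1\to C,\qquad U_2\to B .
$$

Write $x,\alpha,y,c$ for the values of $X,A,B,C$. The compatible distributions are those of the form

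$$
P'(\alpha,y,c|x)=R'(\alpha,c|x,y)\,\tau(y|\alpha), \tag{1}
$$

where $\tau$ is a conditional distribution and $R'$ is Bell-local with settings $x,y$.

Let $\alpha=(a,\ell)$, where $\ell\in[m]$ is a uniformly random **label**. Suppose that we want to win the CHSH game, $a\oplus c=xy$, with uniform $y$. An inflation table can cheat as follows. Each copy of $U_1$ draws one label for each value of $x$. All copies of $B$ apply the same random function to the label, and this function is known to every copy of $U_1$. Each copy of $U_1$ then knows which $y$ will follow each $x$, so it can always win. If the labels are distinct, the $n$ values of $y$ look like independent coins.

This table fails the test when labels collide, because two runs with the same label then show the same $y$. The diagonal condition is an exact identity, so even rare collisions matter. In the regime $m=O(n)$ that we need, a constant fraction of the labels collide.

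We will therefore cheat only on a random set of *certified* labels, none of which collides. The statistics of a run will depend only on whether the labels it does *not* display are certified. The next lemma, proved in Appendix A, makes those events exactly independent of each other and of all displayed labels.

**Lemma 1 (Certification).** *Let $N<m$, put $q=(1-\sqrt{N/m})^2$, and let $\ell_1,\dots,\ell_N$ be independent and uniform in $[m]$. There is a random set $\Gamma\subseteq[N]$ such that:*

1. *if $i\in\Gamma$, then $\ell_i\neq\ell_j$ for all $j\ne i$;*
2. *for every $T\subseteq[N]$, the events $\{i\in\Gamma\}$ with $i\in T$ are independent, have probability $q$, and are jointly independent of $(\ell_j)_{j\notin T}$;*
3. *the joint law of the labels and $\Gamma$ is invariant under permutations of $[N]$.*

### 3.2 Inflation of an arbitrary no-signalling box

A conditional distribution $R(a,c|x,y)$ is a **no-signalling box** if its marginal $R_A(a|x)$ does not depend on $y$ and its marginal $R_C(c|y)$ does not depend on $x$.

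**Theorem 1.** *Let $R$ be a no-signalling box with $x\in[k]$ and $y\in Y$. Let $m>kn$ and $\theta=(1-\sqrt{kn/m})^{2(k-1)}$. Then*

$$
P(a,\ell,y,c|x)=\frac{1}{m|Y|}\Big(\theta R(a,c|x,y)+(1-\theta)R_A(a|x)R_C(c|y)\Big) \tag{2}
$$

*is nested Markov for $\mathcal V$ and passes at order $n$.*

*Proof.* The distribution is the product of a uniform kernel on $\{B\}$ and a kernel on $\{A,C\}$ that is no-signalling in both directions. Summing out $C$ leaves $B$ independent of $(X,A)$. These facts give (N1) and (N2).

To build the inflation, apply Lemma 1 to $N=kn$ labels $\ell_{i,x}$, with $i\in[n]$ and $x\in[k]$. Independently, draw uniform elements $\beta_{i,x}$ and $\eta_j$ of $Y$, for $i,j\in[n]$ and $x\in[k]$. Define

$$
B^j(a,\ell)=\begin{cases}\beta_{i,x}&\text{if }\ell=\ell_{i,x}\text{ for some }(i,x)\in\Gamma,\\ \eta_j&\text{otherwise.}\end{cases}
$$

This is well defined by property 1.

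Let $F_i=\{x:(i,x)\notin\Gamma\}$. Using fresh randomness for each $i$, draw answers $a_i(x)$ and $c_i(y)$ for all $x,y$ as follows.

* If $F_i=\emptyset$, first draw each $c_i(y)$ from $R_C(\cdot|y)$. Then draw each $a_i(x)$ from the law of $a$ under $R(\cdot,\cdot|x,\beta_{i,x})$, conditioned on $c=c_i(\beta_{i,x})$.
* If $F_i=\{x_0\}$, first draw the $a_i(x)$ independently from $R_A(\cdot|x)$. Then draw each $c_i(y)$ from the law of $c$ under $R(\cdot,\cdot|x_0,y)$, conditioned on $a=a_i(x_0)$.
* If $|F_i|\ge2$, draw all answers independently from $R_A$ and $R_C$.

Set $A^i(x)=(a_i(x),\ell_{i,x})$ and $C^i(y)=c_i(y)$.

Permuting the index $i$ preserves the law of all the data, by property 3, and leaves each function $B^j$ unchanged. Permuting $j$ only permutes the $\eta_j$. Hence the symmetry condition holds.

Now fix inputs $x_1,\dots,x_n$, and condition on the labels and on $\Gamma$. Run $t$ displays the label $\ell_{t,x_t}$. By property 1, its value of $y$ is $\beta_{t,x_t}$ if $x_t\notin F_t$, and $\eta_t$ otherwise. The runs therefore use disjoint sets of random variables. They are conditionally independent, and $y$ is uniform in each.

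If $F_t\subseteq\{x_t\}$, then $(a,c)$ has law $R(\cdot,\cdot|x_t,y)$ given $y$. In all other cases it has law $R_A(\cdot|x_t)R_C(\cdot|y)$. When $F_t=\{x_0\}$ with $x_0\ne x_t$, this last claim uses no-signalling.

The event $F_t\subseteq\{x_t\}$ says that the $k-1$ pairs $(t,x)$ with $x\ne x_t$ are all certified. Apply property 2 with $T=\{(t,x):t\in[n],\,x\neq x_t\}$. These $n$ events are independent, have probability $q^{k-1}=\theta$, and are independent of the displayed labels. The displayed labels are themselves independent and uniform. So the runs are independent, with law (2). ∎

For fixed $n$ and $k$, we have $\theta\to1$ as $m\to\infty$. Padding thus lets the test accept points arbitrarily close to any point of the no-signalling polytope.

## 4 Limits on the Convergence of Inflation

### 4.1 Euclidean distance

**Theorem 2.** *For every $n$ there is a strictly positive nested Markov distribution $P$ on $\mathcal V$, with $1152\,n$ outcomes, which passes at order $n$ and satisfies $\|P-P'\|_1\ge7/72$ for every compatible $P'$. Consequently,*

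$$
\frac{1}{350\sqrt n}\le\epsilon_{\mathcal V}(n)\le\frac1{\sqrt n}.
$$

*Proof.* In Theorem 1, let $R$ be the Popescu–Rohrlich box [10], which is uniform on the bits with $a\oplus c=xy$. Take $m=72n$. Then $\theta=25/36$, so $P$ wins the CHSH game with probability $(1+\theta)/2=61/72$. It has $16m$ outcomes.

Let $P'$ be of the form (1), and put $\delta=\|P-P'\|_1$. Let $P''$ be obtained from $P'$ by replacing $\tau$ with the uniform distribution. Since $R'$ is Bell-local, $P''$ wins with probability at most $3/4$. Moreover,

$$
\|P'-P''\|_1=\sum_\alpha\big|P'(\alpha,y{=}0)-P'(\alpha,y{=}1)\big|\le\delta ,
$$

because $P(\alpha,y{=}0)=P(\alpha,y{=}1)$. Thus $\|P-P''\|_1\le2\delta$, and the two winning probabilities differ by at most $\delta$. This gives $\delta\ge7/72$.

Finally, $\|P-P'\|_2\ge\delta/\sqrt{1152\,n}\ge1/(350\sqrt n)$. The upper bound is Proposition 1. ∎

Since $25/36<1/\sqrt2$, this $P$ can be produced by replacing $U_1$ with a noisy singlet and performing the usual CHSH measurements.

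### 4.2 Total variation distance

The error in total variation can be almost as large as possible.

**Theorem 3.** *For every prime $p$ and every $n$ there is a strictly positive nested Markov distribution $P$ on $\mathcal V$, with $p^9n$ outcomes, which passes at order $n$ and satisfies $\|P-P'\|_1\ge2-10p^{-1/4}$ for every compatible $P'$.*

*Proof.* We use the game $a+c=xy$ over $\mathbb F_p$ [11]. Its local value is at most $2/\sqrt p$, by the following standard count. For a deterministic strategy, let $N_y$ be the number of $x$ that win against $y$. Two distinct values of $x$ both win against at most one $y$, so $\sum_yN_y(N_y-1)\le p(p-1)$. By convexity, the mean of $N_y$ is at most $1+\sqrt p$.

In Theorem 1, let $R$ be uniform on the winning answers and take $m=p^5n$. Then $\theta\ge1-2/p$.

Given $P'$ of the form (1), let $E$ be the event that the game is won and $\tau(y|\alpha)\le p^{-3/4}$. On $E$, $\tau$ is at most $p^{1/4}$ times the uniform distribution, so

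$$
P'(E)\le p^{1/4}\cdot 2p^{-1/2}=2p^{-1/4}.
$$

For each $\alpha$, at most $p^{3/4}$ values of $y$ violate the condition on $\tau$. Under $P$, $y$ is uniform given $\alpha$, so

$$
P(E)\ge1-2/p-p^{-1/4}.
$$

Hence $\|P-P'\|_1\ge2\big(P(E)-P'(E)\big)\ge2-10p^{-1/4}$. ∎

Together with Proposition 1, this determines the order needed for any fixed total variation error $\delta\in(0,2)$. Over distributions on $\mathcal V$ with at most $K$ outcomes, it is $\Theta_\delta(K)$.

Large alphabets can be traded for many variables. Replace $A$ by $M-3$ binary variables, each with parents $X,U_1$ and child $B$. This changes neither the compatible set nor the test, and it provides $m=2^{M-4}$ labels. The proof of the distance bound in Theorem 2 applies whenever $m\ge72n$, which gives the following.

**Corollary 1.** *For $M\ge11$ there is a structure with $M$ binary observed variables and two sources in which the total variation error is at least $7/72$ at every order $n\le2^M/1152$.*

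Conversely, Proposition 1 shows that any order $n\ge2^M/\delta^2$ gives error at most $\delta$ in every structure with $M$ binary observed variables.

### 4.3 What the test forgets

These bounds concern the hierarchy, and not the difficulty of $\mathcal V$ itself. For positive $P$, one can read $R'$ off Eq. (1) and test its locality directly.

In fact, one more family of linear constraints, of the kind used in Ref. [12], repairs the test on $\mathcal V$. Demand that run 2, for every input, be independent of the entire response functions $(A^1,C^1)$. Put

$$
R'(\alpha,c|x,y)=\Pr[A^1(x)=\alpha,\ C^1(y)=c],
$$

which is Bell-local. Exchanging the two copies of $U_2$ gives

$$
\begin{aligned}
R'(\alpha,c|x,y)\,P(\alpha,y|x')&=\Pr[A^1(x)=A^2(x')=\alpha,\ B^2(\alpha)=y,\ C^1(y)=c]\\
&=\Pr[A^1(x)=A^2(x')=\alpha,\ B^1(\alpha)=y,\ C^1(y)=c]\\
&=P(\alpha,y,c|x)\,P(\alpha|x').
\end{aligned}
$$

For positive $P$ and any fixed $x'$, this is a decomposition of the form (1). So on positive distributions the strengthened test solves $\mathcal V$ exactly at order two, for all alphabets.

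**Open Question.** *Suppose that each run is required to be independent of all response functions sharing no source copy with it. Does any causal structure still have error $\Omega(n^{-1/2})$ over unrestricted alphabets?*

## 5 Arbitrary Structures with a Verma Constraint

**Theorem 4.** *Let $\mathcal G$ have a Verma constraint. There is a constant $c_{\mathcal G}>0$ such that, for every $n$, some distribution supported on at most $2^{|V|+3}n$ outcomes passes at order $n$ and has total variation distance at least $c_{\mathcal G}$ from every nested Markov distribution. In particular, $\epsilon_{\mathcal G}(n)=\Theta(n^{-1/2})$.*

We first locate a directed path that can play the role of $A\to B\to C$. Given $S\subseteq V$ and $z\in V\setminus S$, call a connected set $W$ **admissible** if

$$
\mathrm{st}(W)\subseteq S\cup\{z\}\qquad\text{and}\qquad S\subseteq W\cup\mathrm{pa}(W).
$$

**Lemma 2.** *If $\mathcal G$ has a Verma constraint, there are a nonempty set $S\subseteq V$, a vertex $z\notin S$, and a directed path $z=w_0\to\dots\to w_j\to z'$ with $j\ge1$, such that:*

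1. *every admissible set contains $z$, and contains no child of any vertex in $Z=\{w_0,\dots,w_{j-1}\}$;*
2. *some admissible set $D$ contains $z'$.*

The proof is in Appendix B. Write $w=w_j$. By item 1, none of $w_1,\dots,w_j$ lies in $D$.

Give every observed variable a sign $x_v\in\{\pm1\}$. Give each variable in $Z$ also a label in $[m]$, where $m=8n$. Let $\pi$ be the distribution in which the signs and the label of $z$ are independent and uniform, and all other labels equal that of $z$. With $\chi=\prod_{v\in S}x_v$, define

$$
P_\varepsilon=\big(1+\varepsilon\,h(x_z)\,\chi\big)\,\pi,\qquad h(1)=1,\quad h(-1)=-\tfrac34 .
$$

**Lemma 3.** *If $0<\varepsilon\le2^{1-|D|}$, then $P_\varepsilon$ passes at order $n$.*

*Proof.* Each non-input variable stores its private coins in one of its sources. Let $U$ be the source used by $z$, and index its copies by $i$. Apply Lemma 1 to $2n$ labels $\ell_{i,\pm}$, so that $q=1/4$. Put $\gamma_i=\mathbf 1[(i,+)\in\Gamma]$. Copy $i$ of $U$ also carries a fair sign $\beta_i$. Apart from the labels and $\Gamma$, all randomness is drawn independently for each copy of each source.

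*Shares.* Choose a spanning tree of $D$ whose edges join variables with a common source. For each edge, that source carries two fair signs, one for each **mode** $0$ and $1$. A vertex $v\in D$ in a given mode computes the product $\sigma_v$ of that mode's signs over its incident edges.

The vertex $z$ uses mode $\gamma_i$. Every other vertex of $D$ privately selects each of the two modes with probability $\varepsilon^{1/(|D|-1)}\le\frac12$. With the remaining probability it takes $\sigma_v$ to be a private fair sign.

With probability $\varepsilon$, all of $D$ uses the mode of $z$. In that case $(\sigma_v)_{v\in D}$ is uniform subject to $\prod_v\sigma_v=1$. Otherwise the $\sigma_v$ are independent and uniform, because each mode is then used by a proper subset of $D$.

*Responses.* Since $D$ is admissible, each vertex of the symmetric difference $D\,\triangle\,(S\cup\{z\})$ has a child in $D$. Assign it to one such child, and let $I_v\subseteq\mathrm{pa}(v)$ be the set assigned to $v$. Then

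$$
\prod_{v\in D}\Big(x_v\prod_{u\in I_v}x_u\Big)=x_z\chi . \tag{3}
$$

The response functions are as follows.

* Each $v\in D$ outputs the sign $\sigma_v\prod_{u\in I_v}x_u$, with two modifications. When $z$ is in mode 1, it multiplies its sign by $\beta_i$. When $z'$ is in mode 1, it multiplies its sign by $x_w$.
* The vertex $z$ outputs the label $\ell_{i,x_z}$, and $w_1,\dots,w_{j-1}$ copy this label along the path.
* The vertex $w$ outputs $\beta_{i'}$ if the label it receives equals $\ell_{i',+}$ for some $(i',+)\in\Gamma$. Otherwise it outputs a private fair sign.
* All remaining signs of non-input variables are private and fair.

The symmetry condition holds as in Theorem 1.

*The diagonal.* Draw the inputs of all runs uniformly and independently of the table. It suffices to show that the runs are independent with law $P_\varepsilon$, since we may then condition on the inputs.

Condition on the labels and on $\Gamma$. Certified labels are unique, so in run $t$ the vertex $w$ outputs $\beta_t$ if $\gamma_t=1$ and $x_z=1$, and its private sign otherwise. The runs are therefore conditionally independent.

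We compute the density of the signs in run $t$, relative to the uniform distribution. If $\gamma_t=0$, Eq. (3) shows that it is $1+\varepsilon x_z\chi$. If $\gamma_t=1$, it is

$$
\mathbb E_{\beta_t}\Big[(1+\varepsilon\beta_tx_wx_z\chi)\big(1+\beta_tx_w\mathbf 1[x_z=1]\big)\Big]=1+\varepsilon\chi\,\mathbf 1[x_z=1].
$$

So the density is $1+\varepsilon\chi$ when $x_z=1$, whatever the value of $\gamma_t$. When $x_z=-1$, it is $1-\varepsilon(1-\gamma_t)\chi$.

Now fix the signs $x^1,\dots,x^n$ of all runs. Their conditional probability involves $\gamma_t$ only when $x_z^t=-1$, that is, only when $\ell_{t,+}$ is not displayed. Apply property 2 of Lemma 1 with $T=\{(t,-x_z^t):t\in[n]\}$. Given the displayed labels, the relevant $\gamma_t$ are independent with mean $1/4$. The displayed labels are independent and uniform, so averaging gives $P_\varepsilon^{\otimes n}$. ∎

Under $P_\varepsilon$, the parity $\chi$ has a bias of first order in $\varepsilon$. Near $\pi$, a nested Markov distribution can bias it only to second order. The next lemma, proved in Appendix C, makes this uniform in the number of labels.

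**Lemma 4.** *There is a constant $\kappa\ge1$, depending on $\mathcal G$ but not on $m$, with the following property. If $Q=\rho\pi$ is a distribution with $|\rho-1|\le\varepsilon$, and $P'$ is nested Markov, then*

$$
|\mathbb E_{P'}\chi|\le\kappa\big(\|P'-Q\|_1+\varepsilon^2\big).
$$

*Proof of Theorem 4.* Take $\varepsilon=\min\{2^{1-|D|},1/(16\kappa)\}$. By Lemma 3, $P_\varepsilon$ passes at order $n$. Its support has $K\le2^{|V|}m$ elements, and $\mathbb E_{P_\varepsilon}\chi=\varepsilon/8$.

Let $P'$ be nested Markov, and put $\delta=\|P'-P_\varepsilon\|_1$. Lemma 4 gives $\varepsilon/8\le\delta+\kappa(\delta+\varepsilon^2)$, so

$$
\delta\ge c_{\mathcal G}:=\frac{\varepsilon}{16(1+\kappa)} .
$$

At least half of this distance is incurred on the support of $P_\varepsilon$. Hence $\|P'-P_\varepsilon\|_2\ge c_{\mathcal G}/(2\sqrt K)=\Omega(n^{-1/2})$. Compatible distributions are nested Markov, and Proposition 1 gives the matching upper bound. ∎

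## 6 Conclusions

As a guarantee valid for all alphabets, the convergence theorem of Navascués and Wolfe is sharp up to a constant factor in every causal structure with a Verma constraint. In the Verma structure it remains sharp after all equality constraints have been checked. There, an order proportional to the number of outcomes is necessary and sufficient for any fixed nontrivial accuracy in total variation.

Our examples have two limitations. Their alphabets grow with $n$, so they do not determine the rate for fixed alphabets. They also use directed edges between observed variables, so they give no lower bound for correlation scenarios whose full distribution is observed.

For practice, the results show that the order of preprocessing matters. In the Verma structure, with a positive distribution, extracting the kernel on $\{A,C\}$ and then testing it takes one linear program. Verifying the nested Markov property and then inflating the whole graph can require an order linear in the alphabet size.

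## Appendix A: Proof of Lemma 1

Put $\lambda=qm=(\sqrt m-\sqrt N)^2$. Given the labels, let $\Sigma$ be the set of indices whose label occurs exactly once. Let $s=|\Sigma|$, and let $M\ge m-N$ be the number of unused labels. We will choose $\Gamma\subseteq\Sigma$ so that

$$
\Pr[T\subseteq\Gamma\mid\ell_1,\dots,\ell_N]=\frac{\lambda^{t}M!}{(M+t)!}\qquad\text{for all }T\subseteq\Sigma,\ t=|T|. \tag{A1}
$$

Suppose that this is possible. Properties 1 and 3 are then immediate.

For property 2, fix any $T\subseteq[N]$ of size $t$. Condition on the labels outside $T$, and let $M'\ge t$ be the number of values they leave unused. The event $T\subseteq\Sigma$ has probability $M'!/\big((M'-t)!\,m^t\big)$, and on this event $M=M'-t$. Multiplying by (A1) gives

$$
\Pr[T\subseteq\Gamma\mid(\ell_j)_{j\notin T}]=(\lambda/m)^t=q^t .
$$

Applying this to each $T'\subseteq T$ and averaging gives $\Pr[T'\subseteq\Gamma\mid(\ell_j)_{j\notin T}]=q^{|T'|}$. These probabilities determine the conditional law of $\Gamma\cap T$, and property 2 follows.

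It remains to show that (A1) defines a probability distribution. By inclusion–exclusion, it assigns to the event $\Gamma=T$ the weight

$$
\lambda^tM!\sum_{k=0}^{d}\binom dk\frac{(-\lambda)^k}{(\nu+k)!}=\frac{\lambda^tM!}{(d+\nu)!}\,p_d,\qquad d=s-t,\quad \nu=M+t .
$$

Here $p_j=j!\,L_j^{(\nu)}(\lambda)$, where $L_j^{(\nu)}$ is the Laguerre polynomial. The weights sum to one, by the case $T=\emptyset$ of (A1). So we only need $p_d\ge0$. This amounts to a classical type of bound on the smallest Laguerre zero, which we verify directly.

The three-term recurrence [13] is

$$
p_{j+1}=(2j+\nu+1-\lambda)\,p_j-b_j^2\,p_{j-1},\qquad b_j=\sqrt{j(j+\nu)},
$$

with $p_0=1$ and $p_{-1}=0$. Let $g_j=(\sqrt{j+\nu}-\sqrt j)^2=2j+\nu-2b_j$. This sequence is nonincreasing, and

$$
\sqrt{g_d}=\sqrt{M+s}-\sqrt d\ \ge\ \sqrt{m-N+s}-\sqrt s\ \ge\ \sqrt m-\sqrt N .
$$

So $g_j\ge\lambda$ for all $j\le d$. For $j<d$ it follows that

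$$
2j+\nu+1-\lambda=b_j+b_{j+1}+\tfrac12(g_j+g_{j+1})-\lambda\ \ge\ b_j+b_{j+1}.
$$

If $j<d$ and $p_j\ge0$, the recurrence therefore gives

$$
p_{j+1}-b_{j+1}p_j\ \ge\ b_j\,(p_j-b_jp_{j-1}).
$$

By induction, $p_{j+1}\ge b_{j+1}p_j\ge0$ for all $j<d$. ∎

## Appendix B: Proof of Lemma 2

Write $\mathrm{an}(H)$ for the observed ancestors of $H$, including $H$ itself. Let $\mathcal A$ be the family of sets $S$ such that $\mathrm{st}(W)\subseteq S\subseteq W\cup\mathrm{pa}(W)$ for some connected $W$. These are the parameterizing sets of Ref. [5, Def. 3.4 and Lemma 3.7].

We use two published facts about strictly positive distributions over binary variables.

**(F1)** [14, Defs. 4.2 and 4.4, Thm. 5.1]. Call a nonempty set $H$ a *head* if none of its members is a proper ancestor of another, and it lies in one connected component $W_H$ of $\mathrm{an}(H)$. Its *tail* is $T_H=(W_H\setminus H)\cup\mathrm{pa}(W_H)$. The distributions obeying the $d$-separation relations lie in the image of a polynomial map $\Psi$ on $\mathbb R^\Delta$, where $\Delta=\sum_H2^{|T_H|}$.

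**(F2)** [15; 5, Sec. 3]. The nested Markov distributions obey the $d$-separation relations, and form a manifold $\mathcal N$ of dimension at least $|\mathcal A|$. Their kernels are rational functions of the distribution [15, Prop. 3.6], so $\mathcal N$ is cut out of the positive simplex by polynomial equations.

Consider the sets $H\cup T'$, with $H$ a head and $T'\subseteq T_H$. There are exactly $\Delta$ of them, because $H$ can be recovered as the set of members of $H\cup T'$ with no proper descendant in $H\cup T'$.

Suppose that all these sets belong to $\mathcal A$. Then $\dim\mathcal N\ge\Delta$. The semialgebraic set $\Psi^{-1}(\mathcal N)$ maps onto $\mathcal N$, so it has nonempty interior in $\mathbb R^\Delta$. Every polynomial vanishing on $\mathcal N$ then vanishes on the whole image of $\Psi$. By (F1) and (F2), $\mathcal G$ has no Verma constraint, a contradiction.

Hence some $S_0=H\cup T'$ is not in $\mathcal A$. On the other hand, $S_0\cup W_H\in\mathcal A$, as witnessed by $W_H$. Add the elements of $W_H\setminus S_0$ to $S_0$ one at a time. At some step we obtain a set $S\supseteq S_0$ and a vertex $z\in W_H\setminus S$ with

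$$
S\notin\mathcal A,\qquad S\cup\{z\}\in\mathcal A .
$$

The witness for $S\cup\{z\}\in\mathcal A$ is admissible, so admissible sets exist. Every admissible $W$ has $z\in\mathrm{st}(W)$, since otherwise it would witness $S\in\mathcal A$. Thus every admissible set contains $z$ and no child of $z$.

Since $z\in\mathrm{an}(H)\setminus S$, the vertex $z$ is a proper ancestor of a member of $S$. For admissible $W$ we have $S\subseteq W\cup\mathrm{pa}(W)$, so there is a directed path $z=w_0\to w_1\to\cdots$ of positive length ending in $W$.

Let $j$ be the least index such that some admissible set $D$ contains a child $z'$ of $w_j$. Then $j\ge1$, and both claims hold. ∎

## Appendix C: Proof of Lemma 4

Fix a topological order and write $\pi=\prod_v\pi_v$. Here $\pi_v$ draws a fair sign. It also draws a uniform label if $v=z$, and copies the label of $z$ if $v\in Z\setminus\{z\}$.

Let $r$ be a nested Markov kernel on $W$. Applying (N2) repeatedly to the last vertex gives $r=\prod_{v\in W}k_v$, where $k_v$ is a conditional distribution of $v$ given its predecessors. Hence

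$$
\hat r=r\prod_{v\notin W}\pi_v
$$

is a probability distribution.

We prove the following by induction on $|W|$. If $Q=\rho\pi$ is a distribution with $|\rho-1|\le\varepsilon$, and $\|\hat r-Q\|_1\le\delta$, then

$$
|\mathbb E_{\hat r}\chi|=O(\delta+\varepsilon^2).
$$

All implied constants depend only on $\mathcal G$. The lemma is the case $W=V$. The claim is trivial for $\varepsilon>1/2$, so assume $\varepsilon\le1/2$. For $W=\emptyset$ we have $\mathbb E_\pi\chi=0$, since $S\neq\emptyset$.

**Case 1: $W$ is not connected.** Let $W_1,\dots,W_p$ be its components, and let $r_1,\dots,r_p$ be the kernels given by (N1). Put $W_0=V\setminus W$ and $\hat r_0=\pi$. Factoring each $r_i$ as above gives $\hat r=\prod_{v\in V}k_v$, with $k_v=\pi_v$ for $v\in W_0$.

Likewise, factor $Q=\prod_vQ_v$ into conditionals. On the support of $\pi$ we have $Q_v=\rho_v\pi_v$, where $\rho_v$ is a ratio of two conditional expectations of $\rho$. Thus $|\rho_v-1|\le4\varepsilon$ and $\frac13\le\rho_v\le3$. The distributions

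$$
Q^{(i)}=\pi\prod_{v\in W_i}\rho_v,\qquad i=0,\dots,p,
$$

therefore have densities $1+O(\varepsilon)$ relative to $\pi$, and satisfy $Q^{(i)}\le3^{|V|}Q$.

Let the subscripts $<v$ and $\le v$ denote marginals on initial segments of the order. By the triangle inequality,

$$
\mathbb E_Q\|k_v-Q_v\|_1\le\|Q_{<v}-\hat r_{<v}\|_1+\|\hat r_{\le v}-Q_{\le v}\|_1\le2\delta .
$$

Replacing the conditionals one at a time gives

$$
\|\hat r_i-Q^{(i)}\|_1\le\sum_{v\in W_i}\mathbb E_{Q^{(i)}}\|k_v-Q_v\|_1=O(\delta).
$$

The induction hypothesis now yields $\mathbb E_{Q^{(i)}}\chi=O(\delta+\varepsilon^2)$ for every $i$.

The density of $Q$ is the product of the densities of the $Q^{(i)}$. Expanding this product and using $\mathbb E_\pi\chi=0$, we obtain

$$
\mathbb E_Q\chi=\sum_{i=0}^p\mathbb E_{Q^{(i)}}\chi+O(\varepsilon^2)=O(\delta+\varepsilon^2).
$$

Since $|\mathbb E_{\hat r}\chi-\mathbb E_Q\chi|\le\delta$, the claim follows.

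**Case 2: $W$ has a sterile vertex $v\notin S\cup\{z\}$.** Let $r'$ be the kernel on $W\setminus\{v\}$ given by (N2). Let $\Lambda$ be the channel that discards the value of $v$ and redraws it from $\pi_v$. No other factor $\pi_u$ depends on $v$, so $\Lambda\hat r=\widehat{r'}$.

The channel fixes $\pi$, so $\Lambda Q$ again has density within $1\pm\varepsilon$. It does not increase total variation distance, and it leaves $\chi$ unchanged. The induction hypothesis, applied to $r'$ and $\Lambda Q$, gives the claim.

**Case 3: $W$ is admissible.** By Lemma 2, $z$ is sterile in $W$, and the vertices of $Z\setminus\{z\}$ lie neither in $W$ nor in $\mathrm{pa}(W)$. So $r$ does not depend on them. The kernel $r'$ obtained by summing out $z$ then depends on no variable in $Z$.

Let $\Lambda$ redraw the sign and label of $z$ uniformly, and reset all other labels to the new one. Then $\Lambda\hat r=\widehat{r'}$ and $\Lambda\pi=\pi$. Since $z\notin S$, the channel leaves $\chi$ unchanged, and we conclude as in Case 2.

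**Case 4: none of the above holds.** Then $W$ is connected and $\mathrm{st}(W)\subseteq S\cup\{z\}$, but $W$ is not admissible. Hence some $u\in S$ lies outside $W\cup\mathrm{pa}(W)$. Under $\hat r$, the sign $x_u$ is fair and independent of everything else, so $\mathbb E_{\hat r}\chi=0$. ∎
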